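\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbf A}
\newcommand{\X}{\mathbf X}
\newcommand{\V}{\mathbf V}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\ba}{\mathbf a}
\newcommand{\bt}{\bm\theta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Convex Penalties Attain Deep Learning Rates:\\
Stable Estimation of Heterogeneous Treatment Effects over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

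\begin{document}
\maketitle

\begin{abstract}
Deep networks estimate a conditional average treatment effect (CATE) at a rate determined by its intrinsic dimension, but networks fitted at nearby follow-up times can disagree sharply. We show that this instability is not a statistical price of nonconvex structure. For any prior $\mu$ on candidate mean vectors, we construct a \emph{convex} penalty whose least squares estimator has Gaussian risk at most $\inf_{\ba}\{|\bt-\ba|^2+2\sigma^2\log(1/\mu(\ba))\}$. The constant $2$ is optimal among all estimators. Thus a $1$-Lipschitz function of the responses attains the minimax rates of deep compositional models, and every bounded star-shaped model has a convex penalty that is minimax up to a logarithm. The penalty comes from optimal transport of the prior predictive distribution to the noise distribution; we do not give an efficient algorithm for it. We then determine what is lost when a survival CATE is fitted separately at $J$ times. If $\phi_n$ is the single-time rate, separate fits have temporal contrast risk of order $J\phi_n$ on fine grids, in place of the known bound $J^2\phi_n$. They match the rate proved for joint spline--network estimators up to the square of the grid size suggested by earlier bounds. Beyond that size, we obtain the exact minimax rate over all separately fitted procedures.
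\end{abstract}

\section{Introduction}

The benefit of a treatment on survival varies between patients and over follow-up. The conditional average treatment effect (CATE) describes both kinds of variation, and its temporal contrasts describe whether the benefit is growing or fading. Estimating a contrast requires more than accuracy at each time. The data at two nearby times differ in only a few survival indicators, and a learner that reacts strongly to those few changes will obscure the change in the effect.

Building on \citet{Sun}, \citet{Ghosal} study this problem when the CATE is a composition of low-dimensional smooth functions at each time and has a $\beta$-H\"older time derivative. Let $\phi_n$ be the squared-error rate for one such composition \citep{SH}. Up to logarithms, their joint spline--network estimator has time-normalized contrast risk $\phi_n^{\beta/(1+\beta)}$, while their bound for networks fitted separately at $J$ times is $J^2\phi_n$. Their simulations show the corresponding deterioration of separate networks, but they note that the theoretical comparison involves only upper bounds. The uniform-in-threshold bounds of \citet{Ren} for separate networks concern levels and do not improve the factor $J^2$.

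Existing methods suggest a conflict between accuracy and stability. Linear smoothers are stable, but their worst-case risk over a class equals that over its convex hull, and in composition models it depends on the ambient dimension \citep{HS,SN}. Least squares with a convex penalty is always $1$-Lipschitz in the responses. Good penalties, however, are known for special structures such as sparsity or low rank, and even projection onto a convex model can miss the minimax rate by a power of $n$ \citep{Chatterjee}. Mixtures and exponential weights handle arbitrary classes \citep{YB,LB,DT}, but their Lipschitz constants grow with the distance between candidates. The closest general stability results that we know are those of \citet{Cohen}, who construct Lipschitz encoders and decoders at the entropy rate for noiseless approximation, and \citet{Soloff}, who prove average leave-one-out stability of bagging. \citet{CLB} quantify the cost of stability in several specific estimation problems.

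This leaves two questions. Can a learner attain the rate of an arbitrary nonconvex class while being as stable as a projection? And how much of the disadvantage of separate fitting is unavoidable?

Our answer to the first starts from a prior on the class. We transport the resulting distribution of the data optimally to the distribution of the \emph{noise}, and subtract the transported value from the data. The contraction theorem of \citet{Caffarelli} shows that this estimator is least squares with a convex penalty. The Monge--Amp\`ere equation shows that its residual sum of squares, plus a degrees-of-freedom term, is below the description length of every candidate. The Gaussian risk calculation adapts the proof by \citet{Cordero} of the transport inequality of \citet{Talagrand}, and comparing an unbiased risk estimate with a description length is an idea of \citet{LB}. Transport has also been used for denoising by \citet{GS}, with the distribution of the signal as the target.

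There are three contributions. First, we prove that every prior has a convex penalty satisfying a sharp oracle inequality. The result is not specific to survival data or to networks, and it extends to non-Gaussian and dependent noise. Second, we show that applying this estimator separately at each time gives contrast risk $\phi_n^{\beta/(1+\beta)}+J\phi_n$, with no temporal model and no logarithmic loss. Third, we prove matching lower bounds on fine grids for every separately fitted procedure. We also show that, for one prespecified pair of nearby times, no separate procedure escapes the ambient dimension.

Section~\ref{sec:frame} gives the model and the transport construction, and Section~\ref{sec:est} defines the CATE estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Appendix.

\medskip\noindent{\it Notation.}
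We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm, $\|\cdot\|$ for the $L_2(P_\X)$ norm, and $\|\cdot\|_\infty$ for the supremum norm. The Jacobian of a Lipschitz map $\A$, defined almost everywhere, is $\nabla\A$. Constants in $\lesssim$ and $\asymp$ may depend on fixed model parameters, but not on the sample size, the grid size $J$, or the accuracy parameter $\eps$.

\section{Methodological Framework}\label{sec:frame}

\subsection{Survival Data and Pseudo-Outcomes}

We observe $n$ independent training subjects with covariates $\X_i\in[0,1]^d$, treatment $W_i\in\{0,1\}$, and at-risk process $Y_i(t)=\mathbb I(T_i\wedge C_i>t)$. Let $S^w(\x;t)$ and $G^w(\x;t)$ be the conditional survival functions of the event and censoring times in arm $w$, and let $e^w(\x)$ be the propensity score. Under consistency, unconfoundedness, conditionally independent censoring and positivity, the CATE $\tau_0=S^1-S^0$ is identified. We rescale the evaluation window to $\mathcal T=[1,2]$.

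As in \citet{Ghosal}, nuisance estimates from an independent sample give the pseudo-outcome $\widehat\varphi_i=\widehat\pi_i^1-\widehat\pi_i^0$, where
\[
\widehat\pi_i^w(t)=\widehat S^w(\X_i;t)+\frac{\mathbb I(W_i=w)}{\widehat e^w(\X_i)}
\Big\{\frac{Y_i(t)}{\widehat G^w(\X_i;t)}-\widehat S^w(\X_i;t)\Big\}.
\]
All expectations are conditional on the nuisance sample. The bias
\[
b(\x;t)=\E\{\widehat\varphi_i(t)\mid\X_i=\x\}-\tau_0(\x;t)
\]
vanishes when $e^w$ and $G^w$ are known, for any choice of $\widehat S^w$.

\subsection{Functional Class of the CATE}

\begin{definition}[Composite--Temporal Class; \citealp{Ghosal}]
Fix $q$, widths $d_0=d,d_1,\ldots,d_{q+1}=1$, integers $1\le d_i^*\le d_i$, and positive $\gamma_i$ and $\mathcal K$. The class $\mathcal G$ consists of compositions $\mathbf g^{(q)}\circ\cdots\circ\mathbf g^{(0)}$ of maps between cubes in $[-\mathcal K,\mathcal K]^{d_i}$, in which each component of $\mathbf g^{(i)}$ depends on at most $d_i^*$ coordinates and has $\gamma_i$-H\"older norm at most $\mathcal K$. For $K_t>0$ and $0<\beta\le1$, the class $\mathcal G^*_{\rm joint}$ consists of all $\tau=\tanh\circ\,\psi$ with
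\[
\psi(\cdot;t)\in\mathcal G,\qquad |\psi|+|\partial_t\psi|\le K_t,\qquad
|\partial_t\psi(\x;t)-\partial_t\psi(\x;t')|\le K_t|t-t'|^\beta .
\]
\end{definition}

Set
\[
\gamma_i^*=\gamma_i\prod_{\ell>i}(\gamma_\ell\wedge1),\qquad
p=\max_i\frac{d_i^*}{\gamma_i^*},\qquad \phi_n=n^{-2/(2+p)}.
\]
By Lemma~\ref{lem:class}, $\tanh\circ\,\mathcal G$ has a supremum-norm $\eps$-cover $\mathcal F_\eps$ with $\log|\mathcal F_\eps|\lesssim\eps^{-p}$. Our upper bounds use no other property of $\mathcal G$.

\subsection{The Transport Estimator}

Let $\mu$ be a probability measure on a bounded countable set of candidate vectors in $\R^N$, and let $\sigma>0$. Write $\nu=\mathcal N(\mathbf 0,\sigma^2\mathbf I_N)$. The convolution $\mu*\nu$ is the law of a random candidate observed with noise. By \citet{Brenier}, there is an almost everywhere unique gradient of a convex function, denoted $\mathbf B$, that maps $\mu*\nu$ to $\nu$. We will see that it has a Lipschitz version, which we always use.

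\begin{definition}[Transport Estimator]\label{def:A}
The transport estimator associated with $(\mu,\sigma)$ is
\[
\A(\y)=\y-\mathbf B(\y).
\]
\end{definition}

For $N=1$ and $\sigma=1$, this is $A(y)=y-\Phi^{-1}\{\int\Phi(y-a)\,d\mu(a)\}$, where $\Phi$ is the normal distribution function. Suppose $\mu$ has mass $1-2w$ at zero and mass $w$ at each of $\pm D$. As $D\to\infty$, the estimator becomes a smooth version of soft thresholding at $\Phi^{-1}(1-w)\approx\sqrt{2\log(1/w)}$. Definition~\ref{def:A} can therefore be viewed as the analogue of the lasso for an arbitrary structure.

\section{Estimation}\label{sec:est}

Algorithm~\ref{alg} applies the transport estimator at one time point. It first replaces each pseudo-outcome by a continuous variable with the same conditional mean. It then treats the evaluation profile as an additional subject with an uninformative response. The result may be averaged over the auxiliary randomness, which can only reduce the risks below.

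\begin{algorithm}[ht]
\caption{Separate Transport Fit at Time $t$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Pairs $(\X_i,\widehat\varphi_i(t))_{i\le n}$ with $|\widehat\varphi_i(t)|\le M$; profile $\x$; accuracy $\eps$.
\STATE Draw independent $Z_i\sim{\rm Unif}[-2M,2M]$ and $L_i\sim{\rm Unif}[0,4M]$ for $i\le n$, and $V_{n+1}\sim{\rm Unif}[-4M,4M]$. Use the same draws at every time.
\STATE Set $V_i(t)=L_i\,{\rm sign}\{\widehat\varphi_i(t)-Z_i\}$ for $i\le n$, and $V_{n+1}(t)=V_{n+1}$.
\STATE Let $\mu$ be the law of $(f(\X_1),\ldots,f(\X_n),f(\x))$ for $f$ uniform on $\mathcal F_\eps$. Let $\A$ be the transport estimator with $\sigma^2=48M^2n\eps^{2+p}$.
\ENSURE $\widehat\tau(\x;t)$, the last coordinate of $\A\{\V(t)\}$.
\end{algorithmic}
\end{algorithm}

For $J\ge2$, let $\Delta=1/(J-1)$ and $t_j=1+(j-1)\Delta$. The risk of the $j$th temporal contrast is
\[
R^{(j)}_\Delta=\Delta^{-2}\,\E\big\|(\widehat\tau-\tau_0)(\cdot;t_{j+1})-(\widehat\tau-\tau_0)(\cdot;t_j)\big\|^2 .
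\]
The level and contrast risks of \citet{Ghosal} are
\[
R_J=\frac1J\sum_{j=1}^J\E\|(\widehat\tau-\tau_0)(\cdot;t_j)\|^2,\qquad
R_{\Delta,J}=\frac1{J-1}\sum_{j=1}^{J-1}R^{(j)}_\Delta .
\]

\begin{definition}[Separate Estimator]
An estimator is \emph{separate} if each $\widehat\tau(\cdot;t_j)$ is a measurable function of $(\X_i,W_i,Y_i(t_j))_{i\le n}$ and of a random seed independent of the data. The function may depend on $j$, $J$ and $n$, and the seed may be shared across times.
\end{definition}

With known $e^w$ and $G^w$ and with $\widehat S^w=0$, Algorithm~\ref{alg} is separate in this sense.

\section{Theoretical Properties}\label{sec:theory}

We first treat the transport estimator in general, and then give upper and lower bounds for temporal contrasts. Define
\[
Q_\mu(\y)=\inf_{\ba}\Big\{|\y-\ba|^2+2\sigma^2\log\frac1{\mu(\ba)}\Big\},
\]
the best compromise between fit and description length among the candidates.

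\begin{theorem}[A Convex Penalty for Every Prior]\label{thm:main}
Let $\A$ be the transport estimator associated with $(\mu,\sigma)$.
\begin{enumerate}[(i)]
\item There is a proper, lower semicontinuous, convex function $\Omega:\R^N\to(-\infty,\infty]$ such that
\[
\A(\y)=\operatorname*{arg\,min}_{\mathbf u\in\R^N}\big\{\tfrac12|\y-\mathbf u|^2+\Omega(\mathbf u)\big\}.
\]
For all $\y$ and $\y'$,
\begin{equation}\label{eq:firm}
|\A(\y)-\A(\y')|^2\le\langle\A(\y)-\A(\y'),\y-\y'\rangle .
\end{equation}
\item For almost every $\y$,
\begin{equation}\label{eq:pointwise}
|\y-\A(\y)|^2+2\sigma^2\tr\nabla\A(\y)+\sigma^2|\nabla\A(\y)|_F^2\le Q_\mu(\y).
\end{equation}
\item If $\bt\in\R^N$, $0<s\le\sigma$ and $\mathbf Y\sim\mathcal N(\bt,s^2\mathbf I_N)$, then
\[
\E|\A(\mathbf Y)-\bt|^2+2(\sigma^2-s^2)\,\E\tr\nabla\A(\mathbf Y)+\sigma^2\,\E|\nabla\A(\mathbf Y)|_F^2\le Q_\mu(\bt).
\]
\item Let $\bm\zeta\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_N/2)$. If $\E g(\bm\xi)\le\E g(\bm\zeta)$ for every convex $g$, then, for every $\bt\in\R^N$,
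\[
\E|\A(\bt+\bm\xi)-\bt|^2\le2Q_\mu(\bt).
\]
This applies in particular to independent centered errors with $|\xi_i|\le\sigma/2$.
\end{enumerate}
\end{theorem}

The theorem assumes nothing about the geometry of the candidates, and $\bt$ need not be one of them. By \eqref{eq:firm}, the fitted values never move farther than the responses. For $s=\sigma$, the constant $2$ in $Q_\mu$ cannot be reduced for any estimator. Indeed, if $\mu$ is uniform on the $N$ coordinate vectors, scaled to squared length $(2-\eta)\sigma^2\log N$ with $0<\eta<2$, then the Bayes risk is $(2-\eta-o(1))\sigma^2\log N$ \citep[Chapter~8]{Johnstone}.

Part (iii) also controls the sensitivity of the fit. When $s=\sigma$, the delta-method variance $\sigma^2|\nabla A_i(\mathbf Y)|^2$ has expectation at least $\Var A_i(\mathbf Y)$, by the Gaussian Poincar\'e inequality. These expectations sum to at most $Q_\mu(\bt)$.

\begin{corollary}[Minimax Rates by Convex Penalization]\label{cor:classes}
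Let $\mathbf Y\sim\mathcal N(\bt,\sigma^2\mathbf I_N)$.
\begin{enumerate}[(i)]
\item Let $\mathcal H_1,\mathcal H_2,\ldots$ be classes of $[-1,1]$-valued functions, where $\mathcal H_\ell$ has supremum-norm $\eps$-entropy $O(\eps^{-p_\ell})$. For any design $\x_1,\ldots,\x_N$, there is one convex penalty such that
\[
N^{-1}\E|\A(\mathbf Y)-\bt|^2\le C_\ell N^{-2/(2+p_\ell)}
\]
for every $\ell$ and every $\bt=(f(\x_i))_{i\le N}$ with $f\in\mathcal H_\ell$. The constant $C_\ell$ does not depend on $N$ or on the design.
\item Let $\Theta\subset\R^N$ be star-shaped, with diameter $D<\infty$ and minimax squared-error risk $R^*$. There is a convex penalty such that
\[
\sup_{\bt\in\Theta}\E|\A(\mathbf Y)-\bt|^2\le C\log(2+D/\sigma)\,R^*,
\]
where $C$ is universal.
\end{enumerate}
\end{corollary}

Part (i) gives the compositional rate $\phi_N$ simultaneously over countably many depths, widths and smoothness levels. Part (ii) includes every bounded convex set, and hence the bounded sets on which projection is suboptimal.

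We now return to survival data.

\begin{assumption}[Pseudo-Outcome Increments]\label{as:inc}
There are constants $M\ge1$ and $\Lambda$ such that, for all $t,t'\in\mathcal T$,
\[
|\widehat\varphi_i(t)|\le M,\qquad
\E\{|\widehat\varphi_i(t')-\widehat\varphi_i(t)|\mid\X_i\}\le\Lambda|t'-t|.
\]
\end{assumption}

This holds when the event and censoring times have bounded conditional densities on $\mathcal T$, the fitted curves are bounded and Lipschitz in time, and $\widehat e^w$ and $\widehat G^w$ are bounded away from zero. We measure nuisance error by
\[
\mathcal E_0=\max_j\|b(\cdot;t_j)\|,\qquad
\mathcal E_1^2=\frac1{J-1}\sum_{j<J}\Big\|\frac{b(\cdot;t_{j+1})-b(\cdot;t_j)}{\Delta}\Big\|^2 .
\]

\begin{theorem}[Temporal Contrasts from Separate Fits]\label{thm:upper}
Let $\tau_0\in\mathcal G^*_{\rm joint}$, let $P_\X$ be arbitrary, and suppose Assumption~\ref{as:inc} holds. If $\phi_n^{1/2}\le\eps\le1$ and $\mathcal E_0\lesssim\eps$, then Algorithm~\ref{alg} satisfies
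\[
\max_j\E\|(\widehat\tau-\tau_0)(\cdot;t_j)\|^2\lesssim\eps^2,\qquad
R_{\Delta,J}\lesssim\eps^{2\beta/(1+\beta)}+\frac{J\eps^{-p}}{n}+\mathcal E_1^2 .
\]
In particular, for $\eps=\phi_n^{1/2}$,
\begin{equation}\label{eq:Jphi}
R_J\lesssim\phi_n,\qquad R_{\Delta,J}\lesssim\phi_n^{\beta/(1+\beta)}+J\phi_n+\mathcal E_1^2 .
\end{equation}
\end{theorem}

Define
\[
J_n=\phi_n^{-1/(1+\beta)},\qquad \kappa(p)=\frac{2\beta}{2\beta+(1+\beta)p}.
\]
When nuisance error is negligible, \eqref{eq:Jphi} gives both rates proved for the joint estimator of \citet{Ghosal} whenever $J\lesssim J_n$. The bound $J^2\phi_n$ does so only for $J\lesssim J_n^{1/2}$. The next theorem shows that $J_n$ is the true boundary.

Let $\mathcal P$ be the set of trials in which $\X$ is uniform, $W$ is an independent fair coin, there is no censoring, both conditional event densities are at most one, and $\tau_0\in\mathcal G^*_{\rm joint}$. As in the lower bound of \citet{SH}, assume that $d_i^*\le\min(d_0,\ldots,d_i)$ for all $i$ and that $\mathcal K$ is sufficiently large.

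\begin{theorem}[The Cost of Separate Fitting]\label{thm:lower}
The following hold for all sufficiently large $n$.
\begin{enumerate}[(i)]
\item \emph{Minimax contrast risk.} For every $J\ge J_n$,
\[
\inf_{\widehat\tau\ {\rm separate}}\ \sup_{\mathcal P}R_{\Delta,J}\asymp\Big(\frac Jn\wedge1\Big)^{\kappa(p)}.
\]
\item \emph{Level-optimal fits.} If a separate estimator has $\sup_{\mathcal P}R_J\le C_0\phi_n$, then $\sup_{\mathcal P}R_{\Delta,J}\ge cJ\phi_n$, where $c>0$ depends only on $C_0$ and the model.
\item \emph{A prespecified contrast.} Suppose that, for some $\gamma\le d$, the class $\mathcal G$ contains $\x\mapsto g(\ba^\top\x)$ for every $\ba\in[0,1/d]^d$ and every $g$ with $\gamma$-H\"older norm at most one on $[0,1]$. If $\Delta\le n^{-1/2}$, then, for every $j<J$,
\[
\inf_{\widehat\tau\ {\rm separate}}\ \sup_{\mathcal P}R^{(j)}_\Delta\gtrsim\Big(\frac Jn\wedge1\Big)^{\kappa(d/\gamma)}.
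\]
\end{enumerate}
\end{theorem}

The rate in (i) equals $\phi_n^{\beta/(1+\beta)}$ at $J=J_n$. Once $J$ exceeds $J_n$ by a power of $n$, joint fitting is therefore polynomially better than every separate procedure. Separate procedures can nevertheless be consistent for average contrasts exactly when $J=o(n)$. Part (ii) and \eqref{eq:Jphi} show that, for $J\ge J_n$, the best contrast risk of a level-optimal separate fit has order $J\phi_n$.

Part (iii) identifies a second advantage of joint fitting. In a single-index model with $p=1/\gamma$, it replaces $p$ by $dp$, so the exponent tends to zero as $d$ grows. An estimator allowed to use other times avoids this. The difference quotient of level-optimal fits over an enclosing interval of length $h=\phi_n^{1/(2+2\beta)}$ has risk $O(\phi_n/h^2+h^{2\beta})=O(\phi_n^{\beta/(1+\beta)})$.

\section{Discussion}\label{sec:disc}

At the level of entropy rates, convex penalization of the fitted values is as powerful as selection from a nonconvex class. This is compatible with the barriers of \citet{CM}, which concern the limiting error for regression coefficients under Gaussian designs. For survival effects, the stability of convex penalization improves the factor $J^2$ to $J$, and no separate procedure that is optimal for levels can do better.

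Several limits remain. The penalty depends on the design and is defined through a transport problem in $n+1$ dimensions, so its convexity does not imply fast computation. Theorem~\ref{thm:upper} requires bounded increments and control of the slope of the nuisance bias, which the joint bound does not. We make no optimality claim for contrasts when $J<J_n$, and we do not construct confidence intervals. It would be useful to identify priors with tractable transport penalties, and to decide whether the logarithm in Corollary~\ref{cor:classes}(ii) is needed.

\appendix
\section{Proofs of Main Results}

We use four published facts.
\begin{enumerate}[(F1)]
\item Let $e^{-U_0}$ and $e^{-U_1}$ be smooth probability densities on $\R^N$ with finite second moments. If $\nabla^2U_0\preceq\lambda\mathbf I\preceq\nabla^2U_1$ for some $\lambda>0$, then the Brenier map from the first to the second is $1$-Lipschitz (\citealp{Caffarelli}; in this form, \citealp[Theorem~1]{CP}).
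\item The Brenier map $\mathbf B$ between positive densities $f_0$ and $f_1$ satisfies $f_0=f_1(\mathbf B)\det\nabla\mathbf B$ almost everywhere \citep{McCann}.
\item If $\Psi$ is convex with $1$-Lipschitz gradient, then $\Psi^*-|\cdot|^2/2$ is convex, where $\Psi^*$ is the convex conjugate, and
\[
\tfrac12|\nabla\Psi(\y')-\nabla\Psi(\y)|^2\le\Psi(\y')-\Psi(\y)-\langle\nabla\Psi(\y),\y'-\y\rangle
\]
\citep[Theorem~18.15]{BC}.
\item If integrable random vectors satisfy $\E g(\bm\xi)\le\E g(\bm\zeta)$ for all convex $g$, then they can be coupled so that $\E(\bm\zeta\mid\bm\xi)=\bm\xi$ \citep{Strassen}.
\end{enumerate}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}.}

\smallskip\noindent\emph{Part (i).}
The density of $\mu*\nu$ is
\[
f(\y)=(2\pi\sigma^2)^{-N/2}\sum_\ba\mu(\ba)\,e^{-|\y-\ba|^2/(2\sigma^2)}.
\]
Differentiating twice gives
\[
\nabla^2(-\log f)(\y)=\sigma^{-2}\mathbf I-\sigma^{-4}\operatorname{Cov}(\ba\mid\y)\preceq\sigma^{-2}\mathbf I,
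\]
where the covariance is under the posterior. The negative log-density of $\nu$ has Hessian $\sigma^{-2}\mathbf I$. By (F1), $\mathbf B=\nabla\Gamma$ for a convex $\Gamma$ with $1$-Lipschitz gradient. Thus $\mathbf 0\preceq\nabla^2\Gamma\preceq\mathbf I$ almost everywhere.

It follows that $\Psi=|\cdot|^2/2-\Gamma$ is also convex with $1$-Lipschitz gradient, and $\A=\nabla\Psi$. By (F3), $\Omega=\Psi^*-|\cdot|^2/2$ is convex. It is proper and lower semicontinuous because $\Psi^*$ is. Moreover,
\[
\tfrac12|\y-\mathbf u|^2+\Omega(\mathbf u)=\tfrac12|\y|^2+\Psi^*(\mathbf u)-\langle\y,\mathbf u\rangle
\]
is minimized exactly at $\mathbf u=\nabla\Psi(\y)$. Adding the inequality in (F3) to its version with $\y$ and $\y'$ exchanged gives \eqref{eq:firm}.

\smallskip\noindent\emph{Part (ii).}
Taking logarithms in (F2) gives, almost everywhere,
\[
|\y-\A(\y)|^2-2\sigma^2\log\det\{\mathbf I-\nabla\A(\y)\}
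=-2\sigma^2\log\sum_\ba\mu(\ba)\,e^{-|\y-\ba|^2/(2\sigma^2)}.
\]
Keeping one term of the sum bounds the right side by $Q_\mu(\y)$. Almost everywhere, $\nabla\A$ is symmetric with eigenvalues in $[0,1)$. Apply $-\log(1-\lambda)\ge\lambda+\lambda^2/2$ to each eigenvalue.

\smallskip\noindent\emph{Part (iii).}
Since $\A$ is Lipschitz, Gaussian integration by parts \citep{Stein} gives
\[
\E|\mathbf Y-\A(\mathbf Y)|^2=Ns^2+\E|\A(\mathbf Y)-\bt|^2-2s^2\,\E\tr\nabla\A(\mathbf Y).
\]
Also $\E|\mathbf Y-\ba|^2=Ns^2+|\bt-\ba|^2$ for every candidate, so $\E Q_\mu(\mathbf Y)\le Ns^2+Q_\mu(\bt)$. Take expectations in \eqref{eq:pointwise}.

\smallskip\noindent\emph{Part (iv).}
Put $s^2=\sigma^2/2$ and $F(\mathbf z)=\Psi(\bt+\mathbf z)-\langle\bt,\mathbf z\rangle$, so that $\nabla F(\mathbf z)=\A(\bt+\mathbf z)-\bt$. Under the coupling in (F4), $\E\bm\xi=\mathbf 0$ and $\E\langle\nabla F(\bm\xi),\bm\zeta-\bm\xi\rangle=0$. Using (F3), Jensen's inequality and convexity in turn,
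\begin{align*}
\tfrac12\E|\nabla F(\bm\zeta)-\nabla F(\bm\xi)|^2
&\le\E F(\bm\zeta)-\E F(\bm\xi)\le\E F(\bm\zeta)-F(\mathbf 0)\\
&\le\E\langle\nabla F(\bm\zeta),\bm\zeta\rangle=s^2\,\E\tr\nabla\A(\bt+\bm\zeta).
\end{align*}
Since $\sigma^2-s^2=s^2$, part (iii) yields
\[
\E|\nabla F(\bm\xi)|^2\le2\E|\nabla F(\bm\zeta)|^2+4s^2\,\E\tr\nabla\A(\bt+\bm\zeta)\le2Q_\mu(\bt).
\]
For the last assertion, $\E(\zeta_i\mid{\rm sign}\,\zeta_i)$ takes the values $\pm\sigma/\sqrt\pi$ with equal probability. This variable dominates, in convex order, every centered variable bounded by $\sigma/2$, and it is dominated by $\zeta_i$. For independent coordinates, the comparison can be applied one coordinate at a time.\qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:classes}.}

\smallskip\noindent\emph{Part (i).}
Let $\mu_\ell$ be uniform on the evaluation vectors of a $[-1,1]$-valued $\eps_\ell$-cover of $\mathcal H_\ell$, where $\eps_\ell=N^{-1/(2+p_\ell)}$. Take $\mu=\sum_\ell2^{-\ell}\mu_\ell$. For $f\in\mathcal H_\ell$,
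\[
Q_\mu(\bt)\le N\eps_\ell^2+2\sigma^2\{O(\eps_\ell^{-p_\ell})+\ell\log2\}\le C_\ell N\eps_\ell^2 .
\]
Apply Theorem~\ref{thm:main}(iii).

\smallskip\noindent\emph{Part (ii).}
The set contains a segment of length at least $D/3$, so a two-point test gives $R^*\gtrsim D^2\wedge\sigma^2$. If $D\le\sigma$, a one-point prior has risk at most $D^2$. Assume now that $D>\sigma$.

Let $P(r)$ be the largest size of a subset of $\Theta$ that has pairwise distances greater than $r/2$ and lies in a ball of radius $r$ centered in $\Theta$. Contraction toward the star center shows that $P$ is nonincreasing. Take $r=8\sqrt{R^*}\gtrsim\sigma$. By Markov's inequality, the members of such a subset can be tested with minimax error at most $16R^*/r^2=1/4$. Their Kullback--Leibler divergences from the center are at most $r^2/(2\sigma^2)$. Fano's inequality therefore gives
\[
\log P(r)\le\tfrac43\{r^2/(2\sigma^2)+\log2\}\le r^2/\sigma^2+1 .
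\]
For $k\ge1$, the part of $\Theta$ in a ball of radius $2^kr$ centered in $\Theta$ is covered by at most $P(r)$ such balls of half the radius. Iterating gives an $r$-cover of $\Theta$ with log-cardinality $\lesssim\log(2+D/\sigma)\,r^2/\sigma^2$. Apply Theorem~\ref{thm:main}(iii) to the uniform prior on this cover.\qed

\medskip
The remaining proofs use two standard properties of the composite class. The second is the construction in the lower bound of \citet{SH}.

\begin{lemma}\label{lem:class}
Let $0<\eps\le1$.
\begin{enumerate}[(i)]
\item The classes $\mathcal G$ and $\tanh\circ\,\mathcal G$ have supremum-norm $\eps$-entropy $O(\eps^{-p})$.
\item Under the conditions preceding Theorem~\ref{thm:lower}, there are $m\asymp\eps^{-p}$ functions $f_k$ with disjoint supports such that $0\le f_k\le\eps$, $\|f_k\|^2\asymp\eps^2/m$, and $\sum_ku_kf_k\in\mathcal G$ for all $\mathbf u\in[0,1]^m$.
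\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Whitney extension, each component in layer $i$ extends to $[-\mathcal K,\mathcal K]^{d_i^*}$ with bounded H\"older norm. These extensions have $\eta_i$-entropy $O(\eta_i^{-d_i^*/\gamma_i})$ \citep{KT}, and there are finitely many choices of active coordinates. Replace each component by an $\eta_i$-approximation clipped to $[-\mathcal K,\mathcal K]$. Layer $\ell$ is H\"older of order $\gamma_\ell\wedge1$, so the final error is $O(\sum_i\eta_i^{\gamma_i^*/\gamma_i})$. Take $\eta_i=(c\eps)^{\gamma_i/\gamma_i^*}$ with $c$ small, and use that $\tanh$ is $1$-Lipschitz.

(ii) Let $i$ attain the maximum defining $p$. Put $v=\gamma_i^*/\gamma_i$ and $w=1/\lceil\eps^{-1/\gamma_i^*}\rceil$. Divide $[0,1]^{d_i^*}$ into $m=w^{-d_i^*}$ cubes. Let $\chi_k$ be a fixed nonzero smooth $[0,1]$-valued bump, rescaled to the interior of the $k$th cube. The layers before $i$ copy the first $d_i^*$ coordinates. Layer $i$ computes $\sum_ku_k^{1/v}w^{\gamma_i}\chi_k$, and each later layer $\ell$ applies $z\mapsto z^{\gamma_\ell\wedge1}$. Unused components are zero, and all H\"older norms are bounded. The output is $\sum_ku_kf_k$ with $f_k=w^{\gamma_i^*}\chi_k^v$.
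\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}

\smallskip\noindent\emph{Step 1: Reduction to in-sample error.}
Uniqueness of the Brenier map implies that $\A$ is equivariant under permutations of the $N=n+1$ design points. It also depends continuously, hence measurably, on the candidate vectors. To see this, note that along a convergent sequence of candidates the maps $\mathbf B$ are $1$-Lipschitz and are locally bounded by \eqref{eq:pointwise}. Every subsequential limit is the gradient of a convex function with the required pushforward, so it is the limiting Brenier map.

Consider a complete experiment with $N$ independent subjects, in which
\[
V_i(t)=L_i\,{\rm sign}\{\widehat\varphi_i(t)-Z_i\}\qquad\text{for all }i\le N.
\]
The event $\{|Z_N|>M\}$ has probability $1/2$. Conditional on it, $V_N(t)$ is constant in $t$, uniform on $[-4M,4M]$, and independent of $\X_N$ and of the other subjects. This is the input of Algorithm~\ref{alg} at the random profile $\X_N$. Hence the expectation of any nonnegative loss of the algorithm is at most twice that at coordinate $N$ of the complete experiment. By exchangeability, the latter equals the expected average over all $N$ coordinates. We work in the complete experiment from now on.

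\smallskip\noindent\emph{Step 2: A covariance inequality.}
Write $\E_*$ for expectation given $\X_1,\ldots,\X_N$. Under it the subjects are independent, and
\[
\E_*V_i(t)=(\tau_0+b)(\X_i;t),\qquad
\E_*|V_i(t')-V_i(t)|=\E_*|\widehat\varphi_i(t')-\widehat\varphi_i(t)|\le\Lambda|t'-t|.
\]
Each sign of $V_i(t)$ has probability at least $1/4$. Thus $V_i(t)$ has a density that is at least $1/(16M)$ on its support $[-4M,4M]$.

Let $\eta_i$ be any function of subject $i$'s data and auxiliary variables with $\E_*\eta_i=0$. We claim that
\begin{equation}\label{eq:cov}
\big|\E_*\langle\A\{\V(t)\},\bm\eta\rangle\big|\le8M\,\Big(\max_i\E_*|\eta_i|\Big)\,\E_*\tr\nabla\A\{\V(t)\}.
\end{equation}
Fix all subjects other than $i$, and let $g(v)$ be the $i$th coordinate of $\A$ as a function of its $i$th argument. By \eqref{eq:firm}, $g$ is nondecreasing and Lipschitz. Subtracting its midrange on $[-4M,4M]$ gives
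\[
|\E_*\eta_ig\{V_i(t)\}|\le\tfrac12\E_*|\eta_i|\int_{-4M}^{4M}g'(v)\,dv\le8M\,\E_*|\eta_i|\;\E_*g'\{V_i(t)\}.
\]
Averaging over the other subjects and summing over $i$ proves \eqref{eq:cov}.

\smallskip\noindent\emph{Step 3: Levels and degrees of freedom.}
Put
\[
\V_j=\V(t_j),\qquad\bt_j=\E_*\V_j,\qquad\bm\xi_j=\V_j-\bt_j,\qquad\mathbf r_j=\A(\V_j)-\bt_j .
\]
Since $\E_*|\xi_{j,i}|\le3M$, inequality \eqref{eq:cov} gives $\E_*\langle\mathbf r_j,\bm\xi_j\rangle\le24M^2\,\E_*\tr\nabla\A(\V_j)$. The vector $\V_j$ has a density, so \eqref{eq:pointwise} holds at $\V_j$ almost surely. Expand $|\V_j-\A(\V_j)|^2=|\bm\xi_j-\mathbf r_j|^2$ and use $\E_*Q_\mu(\V_j)\le\E_*|\bm\xi_j|^2+Q_\mu(\bt_j)$. This gives
\[
\E_*|\mathbf r_j|^2+(2\sigma^2-48M^2)\,\E_*\tr\nabla\A(\V_j)\le Q_\mu(\bt_j).
\]
Choosing a member of $\mathcal F_\eps$ within $\eps$ of $\tau_0(\cdot;t_j)$ shows that
\[
\E Q_\mu(\bt_j)\le2N(\eps^2+\mathcal E_0^2)+2\sigma^2\log|\mathcal F_\eps|\lesssim n\eps^2 .
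\]
Because $\sigma^2=48M^2n\eps^{2+p}\ge48M^2$, we conclude that
\begin{equation}\label{eq:level}
\E|\mathbf r_j|^2\lesssim n\eps^2,\qquad\E\tr\nabla\A(\V_j)\lesssim\eps^{-p}.
\end{equation}
Together with Step 1 and $\mathcal E_0\lesssim\eps$, this proves the level bound.

\smallskip\noindent\emph{Step 4: Contrasts.}
For any sequence, write $\dot{\mathbf z}_j=(\mathbf z_{j+1}-\mathbf z_j)/\Delta$. The difference quotient of the fitted values is $\mathbf u_j=\dot\bt_j+\dot{\mathbf r}_j$. By \eqref{eq:firm}, $|\mathbf u_j|^2\le\langle\mathbf u_j,\dot\bt_j+\dot{\bm\xi}_j\rangle$, which rearranges to
\[
|\dot{\mathbf r}_j|^2\le\langle\mathbf u_j,\dot{\bm\xi}_j\rangle-\langle\dot\bt_j,\dot{\mathbf r}_j\rangle .
\]
For any vector $\mathbf g_j$, Young's inequality then gives
\begin{equation}\label{eq:energy}
|\dot{\mathbf r}_j|^2\le2\langle\mathbf u_j,\dot{\bm\xi}_j\rangle+|\dot\bt_j-\mathbf g_j|^2-2\langle\mathbf g_j,\dot{\mathbf r}_j\rangle .
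\end{equation}

For the first term, $\E_*|\dot\xi_{j,i}|\le2\Lambda$. Applying \eqref{eq:cov} at $t_j$ and $t_{j+1}$, and then \eqref{eq:level}, gives
\[
\E\langle\mathbf u_j,\dot{\bm\xi}_j\rangle\lesssim\eps^{-p}/\Delta\le J\eps^{-p}.
\]

For the other terms, put $h=\eps^{1/(1+\beta)}$. Let $\mathbf g(t)$ be the piecewise linear interpolant of $t\mapsto(\partial_t\tau_0(\X_i;t))_{i\le N}$ on a uniform mesh of width $1/\lceil1/h\rceil$. Since $\partial_t\tau_0$ is bounded and $\beta$-H\"older in time, each coordinate of $\mathbf g$ is bounded, has interpolation error $O(h^\beta)$, and has Lipschitz constant $O(h^{\beta-1})$. Let $\mathbf g_j$ be the average of $\mathbf g$ over $[t_j,t_{j+1}]$. Then
\[
\Delta\sum_{j<J}\E|\dot\bt_j-\mathbf g_j|^2\lesssim n(h^{2\beta}+\mathcal E_1^2),\qquad
|\mathbf g_j|\lesssim\sqrt n,\qquad
|\mathbf g_j-\mathbf g_{j-1}|\lesssim\sqrt n\,h^{\beta-1}\Delta .
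\]
Summation by parts gives
\[
\Delta\sum_{j<J}\langle\mathbf g_j,\dot{\mathbf r}_j\rangle
=\langle\mathbf g_{J-1},\mathbf r_J\rangle-\langle\mathbf g_1,\mathbf r_1\rangle-\sum_{j=2}^{J-1}\langle\mathbf g_j-\mathbf g_{j-1},\mathbf r_j\rangle .
\]
By \eqref{eq:level}, its expected absolute value is $\lesssim n\eps(1+h^{\beta-1})\lesssim nh^{2\beta}$. Averaging \eqref{eq:energy} over $j$ now yields
\[
\frac\Delta N\sum_{j<J}\E|\dot{\mathbf r}_j|^2\lesssim h^{2\beta}+\frac{J\eps^{-p}}n+\mathcal E_1^2 .
\]
Measuring the error from $\tau_0$ in place of $\tau_0+b$ changes this bound only by a constant factor. Step 1 completes the proof.\qed

\medskip
For the lower bounds, take $S^0(\x;t)=1-t/3$ and $S^1=S^0+\tau$ on $\mathcal T$, where $\tau\in\mathcal G^*_{\rm joint}$ and $|\tau|\vee|\partial_t\tau|\le1/6$. Extend both curves linearly to the value $1$ at time $0$ and the value $0$ at time $3$. This defines a member of $\mathcal P$, and we call such a $\tau$ admissible. On $\mathcal T$, both survival functions lie in $[1/6,5/6]$ and have densities at least $1/6$.

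Fix a separate estimator and a function $e$ with $\|e\|=1$. Let $\mathcal S$ be generated by the covariates, treatments and seed, whose joint law does not depend on $\tau$. Define
\[
a_j=\langle\widehat\tau(\cdot;t_j),e\rangle,\qquad
r_j(\tau)=\E_\tau\big\{a_{j+1}-a_j-\langle\tau(\cdot;t_{j+1})-\tau(\cdot;t_j),e\rangle\big\}^2 .
\]
By Bessel's inequality, the sum of $r_j(\tau)$ over an orthonormal family of functions $e$ is at most $\Delta^2R^{(j)}_\Delta$.

The next lemma shows that a separate estimator with a small contrast error cannot respond much to the truth. It combines tensorization of maximal correlation \citep{Wit} with a change-of-expectation inequality of the kind used by \citet{DSH}.

\begin{lemma}\label{lem:sens}
For admissible $\tau$ and $\widetilde\tau$, put $\rho_l=\|(\widetilde\tau-\tau)(\cdot;t_l)\|$ and $D_l=\E_{\widetilde\tau}(a_l\mid\mathcal S)-\E_\tau(a_l\mid\mathcal S)$. For $l\in\{j,j+1\}$,
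\begin{equation}\label{eq:sens}
(\E|D_l|)^2\le12\Delta^{-1}\{\exp(4n\rho_l^2)-1\}\,r_j(\tau).
\end{equation}
If also $\rho_j=0$, $n\rho_{j+1}^2\lesssim1$ and $|\langle(\widetilde\tau-\tau)(\cdot;t_{j+1}),e\rangle|\ge\rho_{j+1}/2$, then
\begin{equation}\label{eq:two}
\rho_{j+1}^2\lesssim r_j(\widetilde\tau)+(1+n\rho_{j+1}^2/\Delta)\,r_j(\tau).
\end{equation}
\end{lemma}

\begin{proof}
Given $\mathcal S$, the pairs $(Y_i(t_j),Y_i(t_{j+1}))$ are independent across subjects. If such a pair has means $S>S'$, its correlation $\varrho_i\ge0$ satisfies
\[
1-\varrho_i^2=\frac{S-S'}{S(1-S')}\ge\frac\Delta6,
\]
so $\varrho_i\le1-\Delta/12$. Expand $a_j$ and $a_{j+1}$ in products of the standardized indicators at their respective times, with coefficients $c_I$ and $c_I'$ for $I\subseteq\{1,\ldots,n\}$. Their conditional covariance is
\[
\sum_{I\ne\varnothing}c_Ic_I'\prod_{i\in I}\varrho_i\le\frac{1-\Delta/12}2\big\{\Var_\tau(a_j\mid\mathcal S)+\Var_\tau(a_{j+1}\mid\mathcal S)\big\}.
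\]
Hence $r_j(\tau)\ge\E\Var_\tau(a_{j+1}-a_j\mid\mathcal S)\ge(\Delta/12)\,\E\Var_\tau(a_l\mid\mathcal S)$.

Let $\chi^2$ be the chi-squared divergence of the conditional law of $(Y_i(t_l))_{i\le n}$ under $\widetilde\tau$ from that under $\tau$. Cauchy--Schwarz gives $D_l^2\le\chi^2\Var_\tau(a_l\mid\mathcal S)$. Only treated subjects contribute to $\chi^2$, and $S(1-S)\ge5/36$. Independence therefore gives $\E\chi^2\le(1+4\rho_l^2)^n-1$. A second application of Cauchy--Schwarz proves \eqref{eq:sens}.

If $\rho_j=0$, then $D_j=0$. Comparing the biases of $a_{j+1}-a_j$ under the two laws gives
\[
|\langle(\widetilde\tau-\tau)(\cdot;t_{j+1}),e\rangle|\le r_j(\tau)^{1/2}+r_j(\widetilde\tau)^{1/2}+\E|D_{j+1}|.
\]
Squaring and applying \eqref{eq:sens} proves \eqref{eq:two}.
\end{proof}

In each use below, $\widetilde\psi-\psi=ze$ at the relevant time for a scalar $z$, and $\tanh'\in[1/2,1]$ on the relevant range. Both $\|\widetilde\tau-\tau\|$ and $|\langle\widetilde\tau-\tau,e\rangle|$ then lie in $[|z|/2,|z|]$. In particular, the inner-product condition of the lemma holds.

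\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}

\smallskip\noindent\emph{Part (i), upper bound.}
On $\mathcal P$, the pseudo-outcome $2(2W_i-1)Y_i(t)$ is unbiased and satisfies Assumption~\ref{as:inc} with $M=\Lambda=2$. For $J_n\le J\le n$, apply Theorem~\ref{thm:upper} with
\[
\eps=(J/n)^{(1+\beta)/\{2\beta+(1+\beta)p\}}\in[\phi_n^{1/2},1].
\]
The first two terms of the contrast bound both equal $(J/n)^{\kappa(p)}$. For $J>n$, the zero estimator has bounded contrast risk.

\smallskip\noindent\emph{Part (i), lower bound.}
Put
\[
h=1\wedge(n\Delta)^{-1/\{2\beta+(1+\beta)p\}}.
\]
Since $J\ge J_n$, we have $h\gtrsim J_n^{-1/2}$, and so $h\ge\Delta$ for large $n$. Take $f_1,\ldots,f_m$ from Lemma~\ref{lem:class}(ii) with $\eps=c_0h^{1+\beta}$, where $c_0$ is a small constant. For independent uniform phases $\alpha_k\in[0,2\pi)$, let
\[
\psi_{\bm\alpha}(\x;t)=\sum_{k=1}^m\frac{1+\cos(t/h+\alpha_k)}2\,f_k(\x).
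\]
Every slice lies in $\mathcal G$. Also $|\psi_{\bm\alpha}|\vee|\partial_t\psi_{\bm\alpha}|\le c_0$, and
\[
|\partial_t\psi_{\bm\alpha}(\x;t)-\partial_t\psi_{\bm\alpha}(\x;t')|\le c_0h^\beta\{1\wedge(|t-t'|/h)\}\le c_0|t-t'|^\beta .
\]
Thus $\tau_{\bm\alpha}=\tanh\psi_{\bm\alpha}$ is admissible.

Fix $j$ and $k$, and take $e=f_k/\|f_k\|$. Obtain $\widetilde{\bm\alpha}$ by replacing $\alpha_k$ with $-\alpha_k-2t_j/h$ modulo $2\pi$. This preserves the law of the phases and leaves the slice at $t_j$ unchanged. With $\vartheta=t_j/h+\alpha_k$, the latent slice at $t_{j+1}$ changes by $\sin(\Delta/h)\sin(\vartheta)f_k$. Therefore
\[
\rho_{j+1}^2\asymp\frac{\Delta^2h^{2\beta}}m\sin^2\vartheta\lesssim\Delta^2h^{2\beta+(1+\beta)p}\le\frac\Delta n .
\]
Inequality \eqref{eq:two} gives $\rho_{j+1}^2\lesssim r_j(\tau_{\bm\alpha})+r_j(\tau_{\widetilde{\bm\alpha}})$. The average of $r_j(\tau_{\bm\alpha})$ over the phases is thus $\gtrsim\Delta^2h^{2\beta}/m$. Summing over $k$ and averaging over $j$ gives
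\[
\sup_{\mathcal P}R_{\Delta,J}\gtrsim h^{2\beta}\asymp\{(J/n)\wedge1\}^{\kappa(p)}.
\]

\smallskip\noindent\emph{Part (ii).}
Apply Lemma~\ref{lem:class}(ii) with $\eps=L\phi_n^{1/2}$, where $L$ is a constant chosen below. Then $\|f_k\|^2\asymp L^{2+p}/n$. For large $n$, the time-constant effects $\tau_{\mathbf u}=\tanh(\sum_ku_kf_k)$, $\mathbf u\in\{0,1\}^m$, are admissible.

Take $e=f_k/\|f_k\|$, and let $\widetilde{\mathbf u}$ differ from $\mathbf u$ only in coordinate $k$. Write $\ell_j(\tau)=\E_\tau\{a_j-\langle\tau(\cdot;t_j),e\rangle\}^2$. Comparing the biases of $a_j$ and applying \eqref{eq:sens} gives, for $j<J$,
\[
\|f_k\|^2\lesssim\ell_j(\tau_{\mathbf u})+\ell_j(\tau_{\widetilde{\mathbf u}})+C_L\Delta^{-1}r_j(\tau_{\mathbf u}),
\]
where only $C_L$ depends on $L$. Sum over $k$ and average over $\mathbf u$ and $j<J$ to obtain
\[
L^2\phi_n\lesssim C_0\phi_n+C_L\Delta\sup_{\mathcal P}R_{\Delta,J}.
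\]
For $L$ sufficiently large in terms of $C_0$, this gives $\sup_{\mathcal P}R_{\Delta,J}\gtrsim\phi_n/\Delta\asymp J\phi_n$.

\smallskip\noindent\emph{Part (iii).}
Write $R=\sup_{\mathcal P}R^{(j)}_\Delta$, and put
\[
h=1\wedge(n\Delta)^{-1/\{2\beta+(1+\beta)d/\gamma\}},\qquad K=\lceil h^{-(1+\beta)/\gamma}\rceil .
\]
Since $n\Delta\le1/\Delta$ and $d\ge\gamma$, we have $h\ge\Delta$. For $\mathbf k\in\{1,\ldots,K\}^d$, define
\[
\psi_{\mathbf k}(\x;t)=c_0h^{1+\beta}\sin\{(t-t_j)/h\}\cos(2\pi\mathbf k^\top\x).
\]
Each slice has index vector $\mathbf k/(dK)$ and a link with $\gamma$-H\"older norm $O(c_0h^{1+\beta}K^\gamma)=O(c_0)$. The temporal bounds follow as in part (i). Hence $\tanh\psi_{\mathbf k}$ is admissible for small $c_0$, as is the zero effect.

The $K^d$ functions $\sqrt2\cos(2\pi\mathbf k^\top\x)$ are orthonormal. One of them, which we take as $e$, therefore has $r_j(0)\le\Delta^2R/K^d$. Apply \eqref{eq:two} with $\tau=0$ and the corresponding $\widetilde\tau=\tanh\psi_{\mathbf k}$. Here $\rho_j=0$ and $\rho_{j+1}\asymp\Delta h^\beta$, so $n\rho_{j+1}^2\lesssim1$. Dividing the resulting inequality by $\Delta^2$ gives
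\[
h^{2\beta}\lesssim R+\frac{n\Delta h^{2\beta}}{K^d}\,R\le2R,
\]
because $n\Delta h^{2\beta+(1+\beta)d/\gamma}\le1$. Since $h^{2\beta}\asymp\{(J/n)\wedge1\}^{\kappa(d/\gamma)}$, the proof is complete.\qed

\end{document}
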